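\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\bb{\mathbf{b}}
\def\im{\mathbf{i}}
\def\Lat{\mathcal{L}}
\def\G{\mathcal{G}}
\def\vol{\mathrm{vol}}

\title{Sparse polynomial interpolation at real points:\\
how many evaluations does $\ell_1$-minimization need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial in $n$ variables with $r$ terms and degree at most $d$ can be
recovered, by minimizing the $\ell_1$-norm of its coefficients, from
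$O(r\log^4 d)$ evaluations on the complex torus. We ask what the same linear
program costs when the black box accepts only real inputs. For fixed $n$ and
all $2\le r\le d^n$, the answer is $\Theta(d\,r^{1-1/n})$ evaluations. The
lower bound holds for every nonadaptive choice of real points, deterministic
or random. It is attained by a randomized choice of points on a few algebraic
curves in $(0,1)^n$ and, up to a power of $\log d$, by a single set of real
points that recovers all $r$-term polynomials. Independent uniform points of
$[-1,1]^n$ are far worse when $n\ge2$: at least a constant times
$(d/\log d)^n$ of them are needed to recover even a binomial.

\medskip\noindent
\textbf{Keywords:} Sparse interpolation $\cdot$ Linear programming $\cdot$
Real evaluation points $\cdot$ Algebraic curves
\end{abstract}

\section{Introduction}

A function that is known only through a simulation or a measuring device can
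often be evaluated at real arguments and nowhere else. Suppose that such a
black box computes a polynomial $g=\sum_\beta g_\beta\x^\beta$ in $n$
variables, of degree at most $d$, with at most $r$ nonzero coefficients. We
choose a finite set $Z$ of inputs and look for the polynomial of degree at
most $d$ that agrees with $g$ on $Z$ and whose coefficients have the least
$\ell_1$-norm. This is a linear program (LP), and we want its solution to be
$g$.

Josz, Lasserre and Mourrain \cite{JLM} compare this program with
super-resolution and with Prony's method. In \cite[\S3.1]{JLM} they raise the
issue of how many evaluations make it exact, note that the restricted isometry
property is unavailable, and then obtain guarantees by placing the points on
the complex torus. For a univariate trinomial with degree bound $100$, they
report that $4$ evaluations on the unit circle suffice, against about $50$ at
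random real points. This leaves a question that seems not to have been
studied. \emph{Is the loss due to a poor choice of real points, or is it
forced by their being real? What does the best choice of real points cost?}

We first recall what is known for the three methods. Throughout, $n$ is fixed.

\subsection*{Prony}
For algebraic methods, real inputs cost essentially nothing. Ben-Or and
Tiwari \cite{BT} recover $g$ from its values at $2r$ points with positive
integer coordinates, whatever its degree. Any obstruction must therefore come
from the $\ell_1$ criterion, since the information is present in very few real
values.

\subsection*{Sparse recovery}
If the coefficients of $g$ are nonnegative, $2r+1$ real points in geometric
progression make the LP exact \cite{DT,Fuchs}. For arbitrary signs, the usual
guarantees concern orthonormal systems. The monomials are orthonormal on the
torus, where $O(r\log^4d)$ random points suffice \cite{CT,RV,FR}. On a real
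interval, Rauhut and Ward \cite{RW} obtain a similar count for polynomials that
are sparse in the Legendre basis. This does not apply here, because a monomial
is not sparse in that basis. The general lower bounds have order
$r\log(d^n/r)$. They concern uniform recovery \cite{FPRU} or stable recovery
\cite{DIPW,MNPSU}, and they do not distinguish real points from complex ones.

\subsection*{Super-resolution}
As in \cite{CFG}, exactness of the LP can be expressed through a dual
certificate. Here the certificate is an exponential sum
$\beta\mapsto\sum_{\zeta\in Z}\lambda_\zeta\zeta^\beta$ that is bounded by $1$
on all exponents and interpolates the signs of $g$ \cite[\S3.1]{JLM}. The
closest earlier result that we know is the Bernstein inequality of Borwein and
Erd\'elyi \cite{BE}: a sum of $s$ real exponentials bounded by $1$ on $[0,d]$
has derivative $O(s/d)$ at the midpoint. A certificate is bounded only at the
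integers, but this inequality already suggests that $s$ must be of order $d$ in
one variable. It says nothing about the dependence on $r$ in several
variables, or about whether $o(d^n)$ real points can suffice.

\subsection*{Contribution}

$\bullet$ We prove that, for $2\le r\le d^n$, the number of real evaluations
needed to recover any given $r$-term polynomial with probability $1/2$ is
\[
\Theta\bigl(d\,r^{1-1/n}\bigr),
\]
with no logarithmic gap (Theorems \ref{thm:lower} and \ref{thm:upper}). In one
variable, sparsity saves at most a constant factor over dense interpolation.
In several variables the cost is linear in the degree, although there are about
$d^n$ unknowns.

$\bullet$ For the lower bound we show that any $s\ge r$ real points lie on a
hypersurface of degree $O(s/r^{1-1/n})$ that stays away from a ball of radius
about $r^{-1/n}$ centered on the torus. A covering lemma gives this degree
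without a logarithmic loss. A multiple of the equation of the hypersurface then
approximates an $r$-term polynomial in $\ell_1$-norm.

$\bullet$ For the upper bound we sample real arcs of algebraic curves that also
run along the torus. The monodromy of such a curve sorts the monomials into the
cosets of a lattice, and an oscillatory integral separates the monomials within
a coset.

$\bullet$ We show that one set of $O(d\,(r\log^4d)^{1-1/n})$ real points
recovers all $r$-term polynomials at once (Theorem \ref{thm:uniform}).

$\bullet$ We show that $c\,(d/\log d)^n$ independent uniform points of
$[-1,1]^n$ fail on a fixed binomial with high probability (Theorem
\ref{thm:random}). Thus for $n\ge2$ both explanations of the loss apply: real
points force a cost of order $d$, and choosing them at random raises it to
nearly $d^n$.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
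The letters $c,C$ denote positive constants that depend only on $n$. Those
without a subscript may change from line to line. We write $|v|$ for the
maximum norm of $v\in\C^n$, and distances refer to this norm unless stated
otherwise. The cardinality of a set $Z$ is $\#Z$.

Let $\R[\x]_d$ be the space of real polynomials of total degree at most $d$,
and let $\N^n_d$ be its set of exponents. For a real or complex polynomial $f$
put $\|f\|_1=\sum_\beta|f_\beta|$, with $f_\beta=0$ for absent exponents
$\beta\in\Z^n$. The torus is $\T^n=\{e^{\im w}:w\in\R^n\}$, where
$e^{\im w}=(e^{\im w_1},\dots,e^{\im w_n})$. For a smooth
$2\pi\Z^n$-periodic function $h(w)=\sum_{\beta\in\Z^n}h_\beta
e^{\im\beta\cdot w}$ we also put $\|h\|_1=\sum_\beta|h_\beta|$. This norm is
submultiplicative and dominates $\sup|h|$. The normalized measure of a periodic
set is denoted by $\vol$.

For a finite set $Z\subset\R^n$ and $g\in\R[\x]_d$, consider the LP
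\begin{equation}\label{LP}
\min\{\,\|f\|_1:\ f\in\R[\x]_d,\quad f(\zeta)=g(\zeta)\ \text{ for all }
\zeta\in Z\,\}.
\end{equation}

\begin{defn}
The set $Z$ \emph{recovers} $g$ if $g$ is the unique optimal solution of
\eqref{LP}. We denote by $S_n(r,d)$ the least $s$ for which there is a random
set $Z$ of at most $s$ points of $\R^n$ such that
$\Pr(Z\text{ recovers }g)\ge1/2$ for each $g\in\R[\x]_d$ with at most $r$
terms. We denote by $S^*_n(r,d)$ the least size of a set $Z\subset\R^n$ that
recovers all these polynomials.
\end{defn}

Clearly $S_n\le S_n^*$. Adding points preserves recovery, so the union of
$\lceil\log_2(1/\delta)\rceil$ independent copies of $Z$ reduces the failure
probability from $1/2$ to $\delta$.

\subsection{Recovery and vanishing polynomials}
Let $I(Z)$ be the space of all $f\in\R[\x]_d$ that vanish on $Z$. If
$\|g-f\|_1<\|g\|_1$ for some $f\in I(Z)$, then $Z$ does not recover $g$. In the
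other direction we use the standard null space argument \cite[Ch.~4]{FR}.

\begin{lem}\label{lem:nsp}
Let $\Gamma\subset\N^n_d$, and suppose that
$\sum_{\alpha\in\Gamma}|f_\alpha|\le\frac14\|f\|_1$ for all $f\in I(Z)$. Then
for every $g\in\R[\x]_d$, every optimal solution $\hat g$ of \eqref{LP}
satisfies $\|\hat g-g\|_1\le4\sum_{\beta\notin\Gamma}|g_\beta|$. In particular
$Z$ recovers every polynomial with exponents in $\Gamma$.
\end{lem}
\begin{proof}
For $f=\hat g-g\in I(Z)$, the triangle inequality gives
\[
0\ \ge\ \|g+f\|_1-\|g\|_1\ \ge\
\|f\|_1-2\sum_{\alpha\in\Gamma}|f_\alpha|-2\sum_{\beta\notin\Gamma}|g_\beta|
\ \ge\ \tfrac12\|f\|_1-2\sum_{\beta\notin\Gamma}|g_\beta|.\qedhere
\]
\end{proof}

\subsection{Three known results}

\begin{enumerate}
\item[(A)] \emph{Remez inequality} \cite{BG}. If $V\subset\R^m$ is a convex
body, $E\subset V$ has relative measure $\lambda>0$, and $f$ is a real
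polynomial of degree at most $\kappa$, then
$\sup_V|f|\le(4m/\lambda)^\kappa\sup_E|f|$.

\item[(B)] \emph{Transference} \cite{Ban}. If all nonzero vectors of a full
rank lattice $\Lat\subset\R^n$ have Euclidean length at least $R$, then every
point of $\R^n$ is within Euclidean distance $n/(2R)$ of the dual lattice
$\Lat^*$.

\item[(C)] \emph{Sampling on the torus} \cite[Theorem 12.31 and Ch.~6]{FR}. Let
$d\ge2$ and $m\ge Cr\log^4d$. With positive probability, $m$ independent
uniform points of $\T^n$ have the following property: each $g\in\R[\x]_d$ with
at most $r$ terms is the unique polynomial of least $\ell_1$-norm in
$\R[\x]_d$ that takes its values at these points.
\end{enumerate}

\section{A lower bound for all real points}

In this section $b=\lfloor d/(2n)\rfloor$ and $\bb=(b,\dots,b)\in\N^n$. The
polynomials that defeat the LP have their exponents near $\bb$.

\subsection{From a zero-free region to a failure of the LP}

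Suppose that a polynomial $P$ vanishes on $Z$ and is not too small near the
support of a function $h$ on the torus. Truncating the Fourier series of $h/P$
gives a multiple of $P$ close to $h$. Since $1/P$ may be exponentially large,
we first smooth $h$ by repeated averaging, as in the classical construction of
cutoff functions \cite[\S\S1.3--1.4]{Hor}.

\begin{lem}\label{lem:approx}
Let $0<\rho\le1$, and let $k\ge n+1$ be an integer with $7k/\rho\le b$. Let $h$
be a smooth periodic function with $|h|\le1$ and support $E\subset\R^n$, and
let $E_\rho$ be the closed $\rho$-neighborhood of $E$ in $\R^n$. Suppose that a
complex polynomial $P\ne0$ vanishes on $Z\subset\R^n$, has degree at most
$k/\rho$, and satisfies
\[
|P(e^{\im w})|\ge e^{-k}\|P\|_1\qquad
\text{for all $w\in\C^n$ within distance $2\rho$ of $E$.}
\]
Then there is $f\in I(Z)$ such that
\begin{equation}\label{eq:approx}
\sum_{\beta\in\Z^n}|f_{\bb+\beta}-\Re h_\beta|\ \le\
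\frac Ck\Bigl(\rho^{-n}\vol(E_\rho)+\rho^2\sum_{\beta}|\beta|^2|h_\beta|\Bigr).
\end{equation}
\end{lem}
\begin{proof}
Normalize $\|P\|_1=1$. Let $X$ be the sum of $k$ independent uniform vectors of
$[-\rho/k,\rho/k]^n$, and put $\tilde h(w)=\E\,h(w-X)$. This function is
supported in $E_\rho$, and $\tilde h_\beta=h_\beta\,\E\cos(\beta\cdot X)$.
Since $\E(\beta\cdot X)^2\le n\rho^2|\beta|^2/(3k)$,
\begin{equation}\label{eq:smooth}
\|\tilde h-h\|_1\le\frac{C\rho^2}{k}\sum_\beta|\beta|^2|h_\beta|.
\end{equation}
A derivative $\partial_i$ applied to one of the $k$ averages turns it into a
difference quotient with step $2\rho/k$. Hence
$|\partial_i^j\tilde h|\le(k/\rho)^j$ for $0\le j\le k$. On $E_\rho$, Cauchy's
inequality gives
\[
\bigl|\partial_i^j\bigl(1/P(e^{\im w})\bigr)\bigr|\le e^kj!\,\rho^{-j}
\le e^k(k/\rho)^j,\qquad 0\le j\le k.
\]
Let $F(w)=\tilde h(w)/P(e^{\im w})$, extended by zero outside $E_\rho$. This is
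a smooth periodic function, and $|\partial_i^kF|\le e^k(2k/\rho)^k$ by
Leibniz's rule. Put $D=6k/\rho$. Integrating by parts $k$ times in a variable
for which $|\beta_i|=|\beta|$ yields
\[
|F_\beta|\le\vol(E_\rho)\,(e/3)^k\,(D/|\beta|)^k,\qquad\beta\ne0 .
\]
Let $U=\sum_{|\beta|\le D}F_\beta\x^\beta$, viewed also as a function on the
torus. Because $k\ge n+1$ and $e<3$,
\begin{equation}\label{eq:trunc}
\|PU-\tilde h\|_1\le\sum_{|\beta|>D}|F_\beta|
\le C\,\vol(E_\rho)\,(e/3)^kD^n\le\frac Ck\,\rho^{-n}\vol(E_\rho).
\end{equation}
As $7k/\rho\le b$, the product $\x^{\bb}U$ is a polynomial, and $\x^\bb UP$ has
degree at most $2b$ in each variable. So $\x^\bb UP$ has total degree at most
$d$ and vanishes on $Z$. Let $f$ be obtained from it by taking the real parts
of the coefficients. Since $Z$ is real, $f\in I(Z)$, and \eqref{eq:approx}
follows from \eqref{eq:smooth} and \eqref{eq:trunc}.
\end{proof}

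\subsection{Two terms}

Put $g^\circ=\x^\bb(1-x_1^2)$.

\begin{lem}\label{lem:binomial}
There are constants $c_0,d_0$ and a compact set
$\Omega\subset\{z\in\C^n:z_1\notin\R,\ |z|\le2\}$, depending only on $n$, with
the following property. If $d\ge d_0$ and some polynomial $P\ne0$ vanishing on
$Z\subset\R^n$ satisfies
\[
\deg P\le c_0d,\qquad \min_\Omega|P|\ge e^{-c_0d}\|P\|_1,
\]
then $Z$ does not recover $g^\circ$.
\end{lem}
\begin{proof}
For small $\sigma>0$, choose a smooth $\pi$-periodic function
$\psi:\R\to[0,1]$ that equals $1$ within distance $\sigma$ of $\pi\Z$, vanishes
beyond distance $2\sigma$, and satisfies $|\psi'|\le2/\sigma$. The function
$\phi(u)=(1-e^{2\im u})\psi(u)$ has $\sup|\phi|=O(\sigma)$ and
$\|\phi'\|_{L^2}=O(\sqrt\sigma)$. By Cauchy--Schwarz and Parseval,
$\|\phi\|_1=O(\sqrt\sigma)$. Fix $\sigma<1/2$ so that $\|\phi\|_1\le1/2$, and
put
\[
h(w)=(1-e^{2\im w_1})(1-\psi(w_1)),\qquad\rho=\sigma/4 .
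\]
Let $\Omega$ consist of the points $e^{\im w}$ with $w\in\C^n$ within distance
$2\rho$ of the support of $h$. For such $w$, the number $\Re w_1$ is at
distance at least $\sigma/2$ from $\pi\Z$, and $|\Im w|\le1/4$. So $\Omega$ is
as stated.

Take $k=\lfloor\rho b/7\rfloor$, which is at least $c_0d$ for a suitable $c_0$
and all large $d$. Apply Lemma \ref{lem:approx} to $h/2$ and double the result.
We obtain $f\in I(Z)$ with
$\|g^\circ-f\|_1\le\|\phi\|_1+C/k$. For large $d$ this is at most
$1<2=\|g^\circ\|_1$.
\end{proof}

\begin{cor}\label{cor:two}
$S_n(2,d)\ge cd$ for all $d\ge1$.
\end{cor}
\begin{proof}
By compactness, $|z_1-a|\ge e^{-C}(1+|a|)$ for $z\in\Omega$ and $a\in\R$. Thus
$P=\prod_{\zeta\in Z}(x_1-\zeta_1)$ satisfies the hypotheses of Lemma
\ref{lem:binomial} when $d\ge d_0$ and $\#Z\le cd$. For $d<d_0$ it is enough to
note that the empty set recovers only the zero polynomial.
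\end{proof}

\subsection{Vanishing polynomials of low degree}

The last proof spends one unit of degree on each point of $Z$. To bring in $r$,
we spend degree about $t$ on each group of about $t^n$ points, and accept a
zero-free region of radius about $1/t$.

Fix an integer $t\ge1$. Let $W$ be the space of complex polynomials of degree
less than $t$ in each variable. For $\theta\in[0,2\pi)^n$ put
\[
D_\theta=t^{-n}\sum_{\beta\in\{0,\dots,t-1\}^n}e^{-\im\beta\cdot\theta}\x^\beta
\in W,\qquad\text{so that}\quad\|D_\theta\|_1=D_\theta(e^{\im\theta})=1 .
\]
Call a finite set $Y$ \emph{$\theta$-good} if some $Q\in W$ vanishes on $Y$ and
satisfies $\|Q-D_\theta\|_1\le1/4$. Subsets of $\theta$-good sets are
$\theta$-good.

\begin{lem}\label{lem:good}
For uniformly random $\theta$, a given set $Y$ fails to be $\theta$-good with
probability at most $16\,t^{-n}\#Y$.
\end{lem}
\begin{proof}
Give $W$ the inner product for which the monomials are orthonormal. Let $\Pi$
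project onto the orthogonal complement of the polynomials that vanish on $Y$.
Its rank is at most $\#Y$, and $D_\theta-\Pi D_\theta$ vanishes on $Y$. By
Cauchy--Schwarz and the orthogonality of characters,
\[
\E\|\Pi D_\theta\|_1^2\le t^n\,\E\|\Pi D_\theta\|_2^2
=t^{-n}\operatorname{rank}\Pi .
\]
Now apply Markov's inequality.
\end{proof}

We need one $\theta$ that works for all groups. A fixed partition of $Z$ does
not provide it, so the groups have to depend on $\theta$. Choosing them
greedily would lose a logarithm, which the next lemma avoids. It is a variant
of Frankl's bounds for multiply intersecting families \cite{Frankl}, and its
proof adapts Talagrand's induction for control by several points
\cite[\S3.1]{Tal}.

\begin{lem}\label{lem:cover}
Let $Z$ be a finite set and $q\ge2$ an integer. Let $\mu$ be the law of the
random subset that contains each element of $Z$ independently with probability
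$2/q$. If a family $\G$ of subsets of $Z$ is closed under taking subsets and
$\mu(\G)\ge1/2$, then some $q$ members of $\G$, not necessarily distinct, cover
all but at most $q$ elements of $Z$.
\end{lem}
\begin{proof}
We prove the following by induction on $\#Z$. Let $\G_1,\dots,\G_q$ be families
closed under taking subsets, and let $\tau$ be an integer. If every choice of
$Y_i\in\G_i$ leaves at least $\tau$ elements uncovered, then
\begin{equation}\label{eq:cover}
\prod_{i=1}^q\mu(\G_i)\le e^{-\tau}.
\end{equation}
With all $\G_i=\G$ this gives $\tau\le q\log2$, and the lemma follows.

If $Z=\emptyset$, then either some $\G_i$ is empty or $\tau\le0$, so
\eqref{eq:cover} holds. Otherwise fix $\zeta\in Z$ and consider the families
\[
\G_i^0=\{Y\subset Z\setminus\{\zeta\}:Y\in\G_i\},\qquad
\G_i^1=\{Y\subset Z\setminus\{\zeta\}:Y\cup\{\zeta\}\in\G_i\}.
\]
Let $a_i\ge a_i'$ be their measures on $Z\setminus\{\zeta\}$, so that
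$\mu(\G_i)=(1-2/q)a_i+(2/q)a_i'$. The induction hypothesis, applied first to
all the $\G_j^0$ and then with one of them replaced by $\G_i^1$, gives
\[
A:=\prod_ja_j\le e^{1-\tau},\qquad
a_i'\prod_{j\ne i}a_j\le e^{-\tau}\quad(1\le i\le q).
\]
If $A\le e^{-\tau}$ we are done. Otherwise $A=e^{y-\tau}$ with $0<y\le1$, and
$a_i'\le e^{-y}a_i$ for all $i$. Since $2(1-e^{-y})\ge y$ on $[0,1]$,
\[
\prod_i\mu(\G_i)\le A\Bigl(1-\frac2q(1-e^{-y})\Bigr)^q
\le A\,e^{-2(1-e^{-y})}\le Ae^{-y}=e^{-\tau}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:P}
Let $Z\subset\R^n$ have at most $s$ points, and put
$q=2+\lceil400s/t^n\rceil$. For all $\theta$ in a set of normalized measure at
least $2/3$, there is a polynomial $P\ne0$ that vanishes on $Z$ and satisfies
\[
\deg P\le2ntq,\qquad |P(e^{\im w})|\ge e^{-4q}\|P\|_1\quad
\text{for all $w\in\C^n$ with }|w-\theta|\le\frac1{10nt}.
\]
\end{prop}
\begin{proof}
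Let $Y\subset Z$ have the law $\mu$ of Lemma \ref{lem:cover}, independently of
$\theta$. Then $\E\,\#Y\le t^n/200$, so by Lemma \ref{lem:good} the set $Y$
fails to be $\theta$-good with probability at most $0.08$. Hence the
$\theta$-good subsets of $Z$ have $\mu$-measure at least $1/2$, except for a
set of $\theta$ of measure at most $0.16<1/6$. We also discard the $\theta$
with $|\sin\theta_1|<1/4$, which have measure
$\frac2\pi\arcsin\frac14<1/6$.

Fix a remaining $\theta$. Lemma \ref{lem:cover} gives $Q_1,\dots,Q_q\in W$ with
$\|Q_i-D_\theta\|_1\le1/4$ whose product vanishes on $Z\setminus Z'$, where
$Z'\subset Z$ and $\#Z'\le q$. Put
\[
P=Q_1\cdots Q_q\prod_{\zeta\in Z'}(x_1-\zeta_1).
\]
It vanishes on $Z$ and has degree at most $ntq+q\le2ntq$.

Let $|w-\theta|\le1/(10nt)$. Then
$|e^{\im\beta\cdot w}-e^{\im\beta\cdot\theta}|\le e^{0.1}-1<0.11$ whenever
$|\beta|\le t$. Since $\|Q_i\|_1\le5/4$ and $|Q_i(e^{\im\theta})|\ge3/4$,
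\[
|Q_i(e^{\im w})|\ge\tfrac34-0.11\cdot\tfrac54\ge e^{-1}\|Q_i\|_1 .
\]
For the linear factors we use that the points are real. If $a\in\R$, the
imaginary parts of $e^{\im\theta_1}-a$ and $1-ae^{-\im\theta_1}$ show that
$|e^{\im\theta_1}-a|\ge\frac14\max(1,|a|)$. Therefore
\[
|e^{\im w_1}-a|\ge0.14\max(1,|a|)\ge e^{-3}(1+|a|).
\]
Multiplying these inequalities and using submultiplicativity proves the claim.
\end{proof}

\subsection{Any number of terms}

\begin{thm}\label{thm:lower}
For $2\le r\le d^n$ we have $S_n(r,d)\ge c\,d\,r^{1-1/n}$.
\end{thm}
\begin{proof}
Fix a smooth function $\chi:\R^n\to[0,1]$ supported in $[-1,1]^n$ with
$\chi(0)=1$. For an integer $t\ge1$ put $\rho=1/(30nt)$, and let $h^\theta$ be
the periodization of $w\mapsto\chi((w-\theta)/\rho)$. Its Fourier coefficients
are
\[
h^\theta_\beta=(\rho/2\pi)^n\,\hat\chi(\rho\beta)\,e^{-\im\beta\cdot\theta}.
\]
Since $\hat\chi$ decreases rapidly, there is $C_1$ such that, for all $t$ and
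$\theta$,
\begin{equation}\label{eq:bump}
\sum_{|\beta|>C_1t}|h^\theta_\beta|\le\frac18,\qquad
\rho^2\sum_\beta|\beta|^2|h^\theta_\beta|\le C .
\end{equation}
The support $E$ of $h^\theta$ satisfies $\vol(E_\rho)\le C\rho^n$. When
$C_1t\le b$, define
\[
g^\theta=\sum_{|\beta|\le C_1t}(\Re h_\beta^\theta)\,\x^{\bb+\beta}\in\R[\x]_d .
\]
It has at most $C_2t^n$ terms. The numbers $\Re h^\theta_\beta$ are the Fourier
coefficients of $\frac12(h^\theta(w)+h^\theta(-w))$, which is at least $1/2$ at
$w=\theta$. Hence $\|g^\theta\|_1\ge\frac12-\frac18=\frac38$.

We claim that there is $c_1$ with the following property. If
\begin{equation}\label{eq:range}
1\le t\le c_1d,\qquad s\le c_1d\,t^{n-1},
\end{equation}
then every set $Z$ of at most $s$ real points fails to recover $g^\theta$ for a
set of $\theta$ of measure at least $2/3$.

Take $q$, $\theta$ and $P$ from Proposition \ref{prop:P}, and put $k=4q+k_0$.
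By \eqref{eq:bump} we can choose the integer $k_0\ge n+1$, depending only on
$n$, so that the right side of \eqref{eq:approx} for $h=h^\theta$ is at most
$1/8$. We have $7k/\rho\le C(t+s/t^{n-1})$. So for small $c_1$, condition
\eqref{eq:range} implies both $7k/\rho\le b$ and $C_1t\le b$. Moreover
$\deg P\le k/\rho$, and every point within $2\rho$ of $E$ is within
$3\rho=1/(10nt)$ of $\theta+2\pi\Z^n$. Lemma \ref{lem:approx} therefore gives
$f\in I(Z)$ with
\[
\|g^\theta-f\|_1\le\tfrac18+\tfrac18<\|g^\theta\|_1 ,
\]
which proves the claim.

If $Z$ is random, Fubini's theorem gives a fixed $\theta$ for which $g^\theta$
is recovered with probability at most $1/3$. Thus $S_n(r,d)>c_1dt^{n-1}$
whenever $C_2t^n\le r$ and $1\le t\le c_1d$. If $r\ge C_2$ and $d\ge1/c_1$,
take
\[
t=\bigl\lfloor\min\{(r/C_2)^{1/n},\,c_1d\}\bigr\rfloor\ge c\,r^{1/n},
\]
where we used $r\le d^n$. In the remaining cases $r$ is bounded in terms of
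$n$, and Corollary \ref{cor:two} applies.
\end{proof}

\section{Real points that attain the bound}

For $n=1$, any $d+1$ points determine $g$, so the two theorems of this section
are immediate. We assume $n\ge2$ in all lemmas and proofs.

\subsection{A real curve that reaches the torus}

Fix distinct numbers $\tau_1,\dots,\tau_n\in(0,1/2)$ and put
\[
B_i(u)=\frac{u-\tau_i}{1-\tau_iu},\qquad
K(\gamma)=\frac1{2\pi}\int_0^{2\pi}\prod_{i=1}^nB_i(e^{\im\phi})^{\gamma_i}\,
d\phi\quad(\gamma\in\Z^n).
\]
Each $B_i$ maps $(1/2,1)$ into $(0,1)$ and preserves the unit circle. We have
$K(0)=1$, and Lemma \ref{lem:decay} in the Appendix shows that
\begin{equation}\label{eq:decay}
|K(\gamma)|\le C|\gamma|^{-1/(2n)},\qquad\gamma\ne0 .
\end{equation}

\begin{lem}\label{lem:curve}
Let $A$ be an invertible rational $n\times n$ matrix with entries in $[0,a]$.
Let $p$ be the index in $\Z^n$ of $\Lat(A)=\{v\in\Z^n:Av\in\Z^n\}$. There is a
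set $Z\subset(0,1)^n$ with $\#Z\le p\,(1+nad)$ such that
\begin{equation}\label{eq:relation}
\sum_{\beta\in\alpha+\Lat(A)}f_\beta\,K\bigl(A(\beta-\alpha)\bigr)=0
\qquad\text{for all }f\in I(Z),\ \alpha\in\N^n_d .
\end{equation}
\end{lem}
\begin{proof}
For $1/2<u<1$ define $\x(u)\in(0,1)^n$ by
\[
x_j(u)=\prod_iB_i(u)^{A_{ij}},\qquad\text{so that}\qquad
\x(u)^\beta=\prod_iB_i(u)^{(A\beta)_i}.
\]
For $\beta\in\N^n_d$ we have $0\le(A\beta)_i\le ad$. When $\beta$ ranges over
one coset of $\Lat(A)$ in $\N^n_d$, the functions $\x(u)^\beta$ are a common
factor times products $\prod_iB_i^{\gamma_i}$ with integers
$0\le\gamma_i\le ad$. Over the denominator
$\prod_i(1-\tau_iu)^{\lfloor ad\rfloor}$, these products have numerators of
degree at most $nad$. So the space of functions $u\mapsto f(\x(u))$, with
$f\in\R[\x]_d$, has dimension at most $p(1+nad)$. Choose values of $u$ whose
evaluation functionals form a basis of its dual, and let $Z$ consist of the
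corresponding points $\x(u)$.

Let $f\in I(Z)$. Then $\sum_\beta f_\beta\x(u)^\beta=0$ on $(1/2,1)$. Continue
this identity analytically along a loop in the unit disc that avoids the points
$\tau_i$ and winds $\nu_i$ times around $\tau_i$. This adds $2\pi\im\nu_i$ to
$\log B_i$, so
\[
\sum_\beta f_\beta\,e^{2\pi\im\,\nu\cdot A\beta}\,\x(u)^\beta=0
\qquad\text{for every }\nu\in\Z^n .
\]
Multiply by $e^{-2\pi\im\nu\cdot A\alpha}\x(u)^{-\alpha}$ and average over
$\nu\in\{0,\dots,p-1\}^n$. The matrix $pA$ is integral, because
$p\Z^n\subset\Lat(A)$. Therefore only the coset of $\alpha$ survives:
\[
\sum_{\beta\in\alpha+\Lat(A)}f_\beta\prod_iB_i(u)^{(A(\beta-\alpha))_i}=0 .
\]
This is an identity of rational functions, so it holds on the unit circle.
Integrating there gives \eqref{eq:relation}.
\end{proof}

\subsection{Separating the exponents by random lattices}

We apply Lemma \ref{lem:curve} with $p$ of order $r$ and $a$ of order
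$r^{-1/n}$. Exponents that are not separated in one round are passed to a
further, cheaper round. Separation by several rank-one lattices is familiar
from sampling on the torus \cite{Kam}, and rounds of geometrically decreasing
size are used in \cite{GLPS}.

\begin{lem}\label{lem:round}
Let $0<\eta\le1$ and let $N$ be a real number with $\eta N\ge(12n^2)^n$. On one
probability space there exist a set $Z\subset(0,1)^n$ with
\[
\#Z\le2N+C\eta^{-2n-1}d\,N^{1-1/n},
\]
an event $\mathcal E$ of probability at least $1-\eta$, and a subset
$\Gamma'\subset\Gamma$ for each $\Gamma\subset\N^n_d$, such that:
\begin{enumerate}
\item[(i)] $\E\,\#\Gamma'\le C_3(\#\Gamma)^2/N$;
\item[(ii)] on $\mathcal E$, every $f\in I(Z)$ satisfies
$\sum_{\alpha\in\Gamma\setminus\Gamma'}|f_\alpha|\le\eta\|f\|_1$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{The lattice.} Choose a prime $p\in[N,2N]$ uniformly, and then a nonzero
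$\xi\in(\Z/p\Z)^n$ uniformly. The lattice
$\Lat=\{v\in\Z^n:\xi\cdot v\equiv0\bmod p\}$ has index $p$. Given $p$, a vector
$v\notin p\Z^n$ belongs to $\Lat$ with probability at most $1/N$. Put
$R=(\eta N)^{1/n}/3$, so that $4n^2\le R<N$. Let $\mathcal E$ be the event that
$\Lat$ has no vector with $0<|v|\le R$. There are at most $(3R)^n=\eta N$ such
integer vectors, so $\Pr(\mathcal E)\ge1-\eta$. Outside $\mathcal E$ we take
$Z=\emptyset$.

\emph{The points.} Assume $\mathcal E$ and put $\delta=n/(2R)$. By (B), for
each $i$ there is a vector of $\Lat^*$ within distance $\delta$ of
$\delta\,((2,\dots,2)+4ne_i)$, where $e_i$ is the $i$th unit vector. Let $A_0$
have these vectors as rows. Its off-diagonal entries lie in $[\delta,3\delta]$
and its diagonal entries in $[(4n+1)\delta,(4n+3)\delta]$. All entries
therefore lie in $(0,1)$, and
\[
|A_0v|\ge n\delta|v|\ge N^{-1/n}|v|\qquad(v\in\R^n).
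\]
Define
\[
\omega(v)=\max\{1,N^{-1/n}|v|\}^{-1/(2n)} .
\]
For $v\in\Lat\setminus\{0\}$, the vector $A_0v$ is integral and nonzero. By
\eqref{eq:decay}, there is a power of two $M\le C\eta^{-2n}$ such that
$A=MA_0$ satisfies
\[
|K(Av)|\le\tfrac13\eta\,\omega(v),\qquad v\in\Lat\setminus\{0\}.
\]
The first row of $A_0$ is not integral, so it has order $p$ in $\Lat^*/\Z^n$.
As $p$ is odd, $A$ is not integral. Thus $\Lat\subset\Lat(A)\ne\Z^n$, and
$\Lat(A)=\Lat$ because $p$ is prime. Let $Z$ be given by Lemma
\ref{lem:curve}, with $a=M(4n+3)\delta\le C\eta^{-2n-1}N^{-1/n}$. It has the
required size, and \eqref{eq:relation} gives
\begin{equation}\label{eq:coef}
|f_\alpha|\le\frac\eta3\sum_{\beta\in\alpha+\Lat}\omega(\beta-\alpha)|f_\beta|,
\qquad f\in I(Z),\ \alpha\in\N^n_d .
\end{equation}

\emph{Proof of (i).} Let $\Gamma'$ consist of the $\alpha\in\Gamma$ for which
\[
\sum_{\alpha'\in\Gamma\cap(\alpha+\Lat),\ \alpha'\ne\alpha}
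\omega(\alpha'-\alpha)>1 .
\]
By Markov's inequality it suffices to show that
$\omega(v)\Pr(v\in\Lat)\le C/N$ for all $v\in\Z^n\setminus\{0\}$. We have
$\Pr(v\in\Lat)\le1/N+\Pr(v\in p\Z^n)$, and the last term vanishes if $|v|<N$.
Let $|v|\ge N$. At most $\log|v|/\log N$ primes in $[N,2N]$ divide $v$, and by
Chebyshev's estimate this interval contains at least $cN/\log N$ primes. So
$\Pr(v\in p\Z^n)\le C(\log|v|)/N$. Also $\omega(v)\le|v|^{-1/(4n)}$ in this
range, since $n\ge2$. This proves (i).

\emph{Proof of (ii).} Fix $\beta$ such that
$J=(\Gamma\setminus\Gamma')\cap(\beta+\Lat)$ is nonempty, and let
$\alpha_0\in J$ be closest to $\beta$. For $\alpha\in J$ we have
$|\alpha-\alpha_0|\le2|\beta-\alpha|$, hence
$\omega(\beta-\alpha)\le2\omega(\alpha-\alpha_0)$. Since
$\alpha_0\notin\Gamma'$,
\[
\sum_{\alpha\in J}\omega(\beta-\alpha)
\le1+2\sum_{\alpha\in J\setminus\{\alpha_0\}}\omega(\alpha-\alpha_0)\le3 .
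\]
Sum \eqref{eq:coef} over $\alpha\in\Gamma\setminus\Gamma'$ and exchange the two
sums to obtain (ii).
\end{proof}

\begin{thm}\label{thm:upper}
Let $2\le r\le d^n$. There is a random set $Z\subset(0,1)^n$ with
$\#Z\le C\,d\,r^{1-1/n}$ such that, for each $\Gamma\subset\N^n_d$ with
$\#\Gamma\le r$, the following holds with probability at least $1/2$. For
every $g\in\R[\x]_d$, every optimal solution $\hat g$ of \eqref{LP} satisfies
\[
\|\hat g-g\|_1\le4\sum_{\beta\notin\Gamma}|g_\beta| .
\]
Together with Theorem \ref{thm:lower}, this gives
\[
c\,d\,r^{1-1/n}\ \le\ S_n(r,d)\ \le\ C\,d\,r^{1-1/n}.
\]
\end{thm}
\begin{proof}
Let $C_4=\max\{2^{4n+8}C_3,\ 8(12n^2)^n\}$ and put
\[
r_j=2^{-(4n+5)j}\,r,\qquad\eta_j=2^{-j-3},\qquad N_j=C_4\,2^jr_j .
\]
Let $j^*$ be the first index with $r_{j^*}<1$. For $0\le j<j^*$ we have
$\eta_jN_j\ge C_4/8$, so Lemma \ref{lem:round} applies with $(\eta_j,N_j)$.
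Perform these rounds independently, and let $Z$ be the union of the resulting
sets $Z_j$. Since $1-1/n\ge1/2$ and $r^{1/n}\le d$,
\[
\#Z\le Cr+C\,d\,r^{1-1/n}\sum_{j\ge0}2^{(2n+1)j}\,2^{-(2n+2)j}
\le C\,d\,r^{1-1/n}.
\]

Put $\Gamma_0=\Gamma$, and let $\Gamma_{j+1}$ be the subset $\Gamma_j'$
produced by round $j$. The set $\Gamma_j$ is independent of round $j$.
Conditionally on earlier rounds for which $\#\Gamma_j\le r_j$, part (i) gives
\[
\E\,\#\Gamma_{j+1}\le C_3r_j^2/N_j\le\eta_jr_{j+1}.
\]
So with probability at least $1-2\sum_j\eta_j\ge1/2$, the event $\mathcal E$
occurs in every round and $\#\Gamma_j\le r_j$ for all $j\le j^*$. In that case
$\Gamma_{j^*}=\emptyset$, and (ii) gives, for $f\in I(Z)$,
\[
\sum_{\alpha\in\Gamma}|f_\alpha|
=\sum_{j<j^*}\ \sum_{\alpha\in\Gamma_j\setminus\Gamma_{j+1}}|f_\alpha|
\le\sum_j\eta_j\|f\|_1\le\tfrac14\|f\|_1 .
\]
Lemma \ref{lem:nsp} completes the proof.
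\end{proof}

\subsection{One set of points for all polynomials}

\begin{thm}\label{thm:uniform}
For $2\le r\le d^n$,
\[
c\,d\,r^{1-1/n}\ \le\ S_n^*(r,d)\ \le\
C\,d\,\min\bigl\{(r\log^4d)^{1-1/n},\ r^{2n}\bigr\}.
\]
\end{thm}
\begin{proof}
The lower bound follows from Theorem \ref{thm:lower}. Lemma \ref{lem:curve}
with $A=M\cdot\mathrm{Id}$, for a positive integer $M$, gives a set $Z$ of at
most $1+nMd$ points. By \eqref{eq:decay} and \eqref{eq:relation}, we have
$|f_\alpha|\le CM^{-1/(2n)}\|f\|_1$ for all $\alpha$ and $f\in I(Z)$. Taking
$M=\lceil(4Cr)^{2n}\rceil$ and using Lemma \ref{lem:nsp} proves the bound
$Cdr^{2n}$.

For the other bound we pass a real curve through good points of the torus. Let
$m=\lceil Cr\log^4d\rceil$ be as in (C), and let $t$ be the least odd integer
with $t^n\ge2m+1$. For $y_1,\dots,y_m\in\T^n$ consider the list
\[
Y=\bigl(\mathbf 1,\,y_1,\bar y_1,\dots,y_m,\bar y_m\bigr),\qquad
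\mathbf 1=(1,\dots,1).
\]
One can choose the $y_i$ so that $Y$ consists of distinct points whose
coordinates are $t$th roots of unity. The $2m+1$ evaluations are then linearly
independent on complex polynomials of degree at most $nt$. Independence
therefore holds for almost all $(y_1,\dots,y_m)$, because a suitable minor is a
nonzero trigonometric polynomial. Fix a choice for which both independence and
the property in (C) hold.

Put $k=nt+1$. By independence, the homogeneous ideal of
$Y\subset\mathbb P^n(\C)$ is generated in degrees at most $k$
\cite[Ch.~4]{Eis}. Thus its forms of degree $k$ have no common zero outside
$Y$, and their differentials span the cotangent space at each point of $Y$. It
follows that $n-1$ general such forms cut out a smooth curve
$\mathcal C\supset Y$ of degree $k^{n-1}$. Smoothness outside $Y$ is Bertini's
theorem, and at $Y$ the differentials are independent. Since $Y$ is invariant
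under conjugation, the real forms are Zariski dense among these forms, so we
may take the $n-1$ forms to be real. A complete intersection curve is connected
\cite[II, Ex.~8.4]{Har}, so $\mathcal C$ is irreducible.

The smooth real point $\mathbf 1$ lies on a real arc of $\mathcal C$. Let $Z$
consist of $dk^{n-1}+1\le Cd\,m^{1-1/n}$ points of this arc in $\R^n$. By
B\'ezout's theorem, each $f\in I(Z)$ vanishes on $\mathcal C$, hence on $Y$. So
every feasible polynomial of \eqref{LP} agrees with $g$ at $y_1,\dots,y_m$, and
(C) shows that $Z$ recovers $g$.
\end{proof}

\section{Independent random points}

The sets of the previous section lie on curves. We now show that the most
obvious choice of real points gains at most a power of $\log d$ over dense
interpolation.

\begin{thm}\label{thm:random}
Let $d\ge C$ and $1\le s\le c\,(d/\log d)^n$. With probability at least
$1-1/d$, a set of $s$ independent uniform points of $[-1,1]^n$ does not recover
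the binomial $g^\circ=\x^\bb(1-x_1^2)$.
\end{thm}
\begin{proof}
Denote the points by $\zeta^{(1)},\dots,\zeta^{(s)}$ and put
$\kappa=\lceil ns^{1/n}\rceil$, so that $\dim\R[\x]_\kappa\ge s$. For each $j$,
choose a nonzero $Q_j\in\R[\x]_\kappa$ that vanishes at the other $s-1$ points
and depends measurably on those points only. Normalize it so that
$\sup_{[-1,1]^n}|Q_j|=1$.

The Chebyshev polynomials satisfy $\|T_m\|_1\le3^m$, and the coefficients of
$Q_j$ in the tensor Chebyshev basis are bounded by $2^n$. Hence
$\|Q_j\|_1\le C^\kappa$. By (A) and independence,
$|Q_j(\zeta^{(j)})|\ge(4nsd)^{-\kappa}$ except with probability at most
$1/(sd)$. So with probability at least $1-1/d$, all the Lagrange polynomials
$L_j=Q_j/Q_j(\zeta^{(j)})$ satisfy $\|L_j\|_1\le d^{C\kappa}$. Assume this.

Take $c_0$ and $\Omega$ from Lemma \ref{lem:binomial}, and put
\[
m=\lfloor c_0d/2\rfloor,\qquad
L=\sum_{j=1}^sT_m\bigl(\zeta^{(j)}_1\bigr)L_j,\qquad P=T_m(x_1)-L .
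\]
Then $P$ vanishes at all $s$ points. Write $z_1=(v+v^{-1})/2$ with $|v|\ge1$,
so that $T_m(z_1)=(v^m+v^{-m})/2$. On the compact set $\Omega$ we have
$z_1\notin\R$, so $|v|$ is bounded away from $1$. Hence there is $c_2\in(0,1]$
such that $|T_m(z_1)|\ge2e^{c_2m}$ on $\Omega$ for all large $m$.

If the constant $c$ in the statement is small enough and $d$ is large, then
$\kappa\le m$ and
\[
\max_\Omega|L|\le2^\kappa\|L\|_1\le2^\kappa s\,d^{C\kappa}\le e^{c_2m}.
\]
It follows that $\deg P\le m$, that $\min_\Omega|P|\ge1$, and that
$\|P\|_1\le3^m+e^m\le e^{2m}\le e^{c_0d}$. Lemma \ref{lem:binomial} applies.
\end{proof}

\section{Conclusion}

For a fixed number of variables, the best choice of real points for the
$\ell_1$ program has size $\Theta(d\,r^{1-1/n})$. The table compares this with
the other options for $2\le r\le d^n$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
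\hline
Method and points & Evaluations & Reference\\
\hline
Prony, real points & at most $2r$ & \cite{BT}\\
LP, random points of the torus & $O(r\log^4d)$ & \cite{FR}\\
LP, best randomized real points & $\Theta(d\,r^{1-1/n})$ &
Theorems \ref{thm:lower}, \ref{thm:upper}\\
LP, one real set for all polynomials & $O(d\,(r\log^4d)^{1-1/n})$ &
Theorem \ref{thm:uniform}\\
LP, independent uniform points of $[-1,1]^n$ & $\Omega((d/\log d)^n)$ &
Theorem \ref{thm:random}\\
\hline
\end{tabular}
\end{center}

Three limitations remain.
\begin{itemize}
\item The evaluations are assumed exact. Theorem \ref{thm:upper} tolerates
polynomials that are only approximately sparse, but its proof uses analytic
continuation and gives no useful control of errors in the values.
\item We have not determined the optimal logarithmic factors in Theorems
\ref{thm:uniform} and \ref{thm:random}.
\item The constants depend on $n$, so the regime of small degree and many
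variables is not covered.
\end{itemize}

\appendix
\section{Appendix}

\begin{lem}\label{lem:decay}
For $n\ge2$ and $\gamma\in\Z^n\setminus\{0\}$, we have
$|K(\gamma)|\le C|\gamma|^{-1/(2n-1)}$. In particular \eqref{eq:decay} holds.
\end{lem}
\begin{proof}
The integrand of $K(\gamma)$ is $e^{\im\Phi(\phi)}$, where $\Phi$ is real and
\[
\Phi'(\phi)=\sum_i\gamma_i\,\frac{1-\tau_i^2}{1+\tau_i^2-2\tau_i\cos\phi}
=\frac{R_\gamma(\cos\phi)}{\prod_i(1+\tau_i^2-2\tau_i\cos\phi)} .
\]
Here $R_\gamma$ is a real polynomial of degree at most $n-1$. As functions of
$\cos\phi$, the $n$ fractions in the sum have distinct poles. So the linear map
$\gamma\mapsto R_\gamma$ is injective on $\R^n$, and
$\sup_{[-1,1]}|R_\gamma|\ge c|\gamma|$.

Let $\lambda=|\gamma|^{1/(2n-1)}$. By (A), the set
$\{y\in[-1,1]:|R_\gamma(y)|\le\lambda\}$ has measure at most
$C(\lambda/|\gamma|)^{1/(n-1)}=C\lambda^{-2}$. Its preimage in $[0,2\pi]$ under
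the cosine has measure at most $C/\lambda$. The rest of $[0,2\pi]$ splits into
at most $C$ intervals on which $\Phi'$ is monotone and $|\Phi'|\ge c\lambda$,
because $\Phi'$ is a rational function of $\cos\phi$ of bounded degree. On each
of these intervals, one integration by parts bounds the integral of
$e^{\im\Phi}$ by $C/\lambda$ (van der Corput's lemma
\cite[Ch.~VIII]{Stein}). Hence $|K(\gamma)|\le C/\lambda$.
\end{proof}

\end{document}
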